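# Sharp prediction constants for SSLS and other estimators with a limited number of variables in ultra-high dimensional regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well an estimator can predict when it may use only $k$ of the $p$ variables in a linear model with at most $q$ nonzero coefficients. The noise is Gaussian, $q$ and $\sigma$ are known, and the nonzero coefficients may be arbitrarily small. We assume $p/q\to\infty$, $q\log(p/q)=o(n)$ and $q\le k=O(q)$. Randomized estimators are allowed, and the minimax prediction risk is measured in units of $\sigma^2q\log(p/q)/n$.

Let $k=mq$ with $m$ an integer. We prove that the worst risk over designs with sparse condition number at most $\kappa\in(1,\infty]$ tends to
$$2+\frac{2(\kappa-1)}{1+m(\kappa-1)}.$$
Over all designs the limit is $2+2/m$, and when $q\to\infty$ a restricted eigenvalue condition does not lower it. Between integers, the constant over all designs is the linear interpolation of $2+2/m$ if $k$ bounds the expected model size. If $k$ is a hard cap, the same holds for $k\le2q$, and it holds to within $1/36$ for larger $k$.

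The lower bounds cover the adaptive elastic net and SSLS (Separate Selection from Least Squares) whenever they are limited to $k$ variables. For $k=q$, least squares after the best selection rule has worst-case constant exactly $4$. On one-factor designs, SSLS is optimal for every $k$ once the selected set is filled up with prespecified variables.

**Keywords:** SSLS; Model size; Minimax constant; Restricted eigenvalue; Prediction.

## 1 Introduction

Regression problems with far more predictors than observations often carry a second restriction: the fitted model must be small. In index tracking, for example, the fund decides how many stocks it will hold. Consider the regression model
$$y=X\beta+\epsilon, \tag{1}$$
where $X$ is a fixed $n\times p$ matrix and $\beta$ has at most $q$ nonzero entries.

A common approach chooses a set $\hat S$ of variables and refits them by least squares [2, 11]. Yang and Yang [19] choose $\hat S$ by the adaptive elastic net [22] and call the combination SSLS. They work under a restricted eigenvalue (RE) condition [3], and their aim is better prediction. Their tracking errors for portfolios of 20, 30 and 50 stocks usually fall as the portfolio grows. Their risk bounds, however, are useful only when the probability of selecting a wrong model is negligible. If nonzero coefficients can be small, no rule has this property. We therefore ask how far the prediction can be improved, by any method, with a given number of variables.

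Put
$$L=q\log(p/q).$$
The worst-case order of the risk $E\|X(\hat\beta-\beta)\|^2/n$ is $\sigma^2L/n$ [14, 18], and it is attained with $q$ variables. The effect of model size is thus a question about the leading constant. That constant is $2$ for orthogonal designs [4] and for independent Gaussian predictors [7, 17]. For arbitrary designs, the classical argument for best subset selection gives the upper bound $8$. Exponential weighting gives $4$ [9], but its output is not sparse.

The value of using more than $q$ variables has been studied for computational reasons [10, 15], and in connection with false discoveries [16]. To our knowledge, the statistical cost of a limit on model size has not been determined for correlated designs.

We determine this cost. For $k=mq$ and sparse condition number at most $\kappa$, the worst-case constant is
$$c(m,\kappa)=2+\frac{2(\kappa-1)}{1+m(\kappa-1)},\qquad c(m,\infty)=2+\frac2m. \tag{2}$$
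Thus a limit on model size costs nothing when $\kappa\to1$, and it can double the risk. The RE condition gives no protection, because it does not control the largest sparse eigenvalue.

The reason can be seen when all predictors share a factor. Just below the detection boundary the true variables cannot be found, which costs $2\sigma^2L$. Their common component must still be reproduced, so the estimator has to use substitutes. Each substitute brings its own idiosyncratic error. Spreading the load over $k$ substitutes costs a further $2\sigma^2Lq/k$.

Several ingredients are classical. The lower bound uses a prior with one spike per block, as in [17]. The upper bound uses the relation between mutual information and mean squared error [6], in the spirit of the entropy bounds of [20], and Maurey's averaging of random draws [13]. The constant $2$ for estimators of unrestricted size follows quickly from these tools, and we do not claim it as new. Two further steps give the sharp dependence on $\kappa$ and on fractional $k/q$. The first shrinks posterior draws outside the support of an independent draw. The second resamples only part of a support.

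Section 2 gives the conditions and the sharp constants. Section 3 treats SSLS, and Section 4 describes the computations. All proofs are in the Appendix.

## 2 Prediction with a Limited Number of Variables

Write $\|\cdot\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $P_T$ for the projection onto the span of the columns of $X$ indexed by $T$. Estimators may be randomized and may depend on $X$, $q$ and $\sigma$. Define
$$R_k(X)=\inf_{\hat\beta:\ \|\hat\beta\|_0\le k}\ \sup_{\|\beta\|_0\le q}\frac{E\|X(\hat\beta-\beta)\|^2}{\sigma^2L}.$$
Let $\bar R_k(X)$ be the same quantity under the weaker constraint $\sup_{\|\beta\|_0\le q}E\|\hat\beta\|_0\le k$. Both quantities are unchanged when $X$ is rescaled.

The sparse condition number is $\kappa(X)=\phi_+/\phi_-\in[1,\infty]$, where
$$\phi_+=\max_{1\le\|v\|_0\le q}\frac{\|Xv\|^2}{\|v\|^2},\qquad \phi_-=\min_{1\le\|v\|_0\le2q}\frac{\|Xv\|^2}{\|v\|^2},$$
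and $\kappa(X)=\infty$ if $\phi_-=0$. The RE constant is the infimum of $\|Xv\|^2/(n\|v\|^2)$ over all $v\ne0$ such that $\|v_{S^c}\|_1\le3\|v_S\|_1$ for some $|S|\le q$.

All limits are taken as $n\to\infty$. We use the following conditions.

**(A.1)** $\epsilon\sim N(0,\sigma^2I)$, $p/q\to\infty$, and $q\le k=O(q)$.

**(A.2)** $L=o(n)$.

**(A.3)** $X=Z+\sqrt\omega\,FM$, where $\omega\ge0$ may depend on $n$. The matrix $W=(Z,F)$ satisfies
$$(1-\delta)\|\theta\|^2\le\|W\theta\|^2\le(1+\delta)\|\theta\|^2\quad\text{whenever }\|\theta\|_0\le r,$$
with $\delta\to0$ and $r/q\to\infty$. In a *one-factor design*, $F$ has one column and $M$ is a row of ones. In a *block design*, $F$ has $q$ columns and $M$ is the $q\times p$ membership matrix of a partition into groups of size at least $\lfloor p/q\rfloor$.

Condition (A.2) allows $q=n^b$ and $p=e^{n^c}$ with $b+c<1$. It is used only to ensure that designs satisfying (A.3) exist. Indeed, a Gaussian $n\times N$ matrix with $N(0,1/n)$ entries satisfies the inequality in (A.3) with probability at least $1-a$ once $n\ge C\delta^{-2}\{r\log(eN/r)+\log(2/a)\}$ [5, Theorem 9.2]. Under (A.2) we may let $\delta\to0$, $a\to0$ and $r/q\to\infty$ slowly. For Gaussian $W$, the one-factor design is the usual equicorrelated Gaussian design, with correlation $\omega/(1+\omega)$.

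### 2.1 Sharp Constants

Let $\psi$ be the function on $[1,\infty)$ that equals $2+2/m$ at each integer $m$ and is linear in between. We begin with the lower bounds.

**Theorem 1.** *Assume (A.1) and (A.3).*

*(i) For a one-factor design,*
$$\bar R_k(X)\ge2+\frac{2q\omega}{1+k\omega}-o(1).$$

*(ii) For a block design with $\omega\to\infty$,*
$$\bar R_k(X)\ge\psi(k/q)-o(1).$$

The proof uses only vectors with exactly $q$ equal positive coefficients. Knowing that the true weights are nonnegative, or knowing their sum, therefore does not help. The bounds also hold over any class of noise distributions that contains the Gaussian law, such as the finite variance class of [19].

The next result holds for every design.

**Theorem 2.** *Let $\epsilon\sim N(0,\sigma^2I)$ and $p/q\to\infty$. Uniformly in $n$, in $X$ and in integers $m\ge1$,*
$$R_{mq}(X)\le c\big(m,\kappa(X)\big)+o(1).$$

Together the two theorems give the exact constants.

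**Corollary 1.** *Assume (A.1) and (A.2), and fix an integer $m\ge1$.*

*(i) For every $\kappa\in(1,\infty]$,*
$$\sup_{X:\ \kappa(X)\le\kappa}R_{mq}(X)\to c(m,\kappa).$$

*(ii) Suppose also that $q\to\infty$, and fix $\kappa_0\in(0,1)$. The supremum of $R_{mq}(X)$ over designs with $\max_j\|X_j\|^2\le n$ and RE constant at least $\kappa_0$ tends to $2+2/m$.*

Part (ii) concerns the type of design conditions used in [19]. It shows that this class is as hard as the class of all designs, however close $\kappa_0$ is to one. Part (i) identifies the quantity that matters. At the true model size, for example, the constant is $4-2/\kappa$.

### 2.2 Model Sizes Between Multiples of $q$

Formula (2) suggests the constant $2+2q/k$ for general $k$. Over all designs this guess is too small.

**Theorem 3.** *Assume (A.1) and (A.2). Write $k/q=m+\alpha$, with $m$ an integer and $0\le\alpha<1$. Then*
$$\sup_X\bar R_k(X)=\psi(k/q)+o(1),$$
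*and*
$$\psi(k/q)-o(1)\le\sup_XR_k(X)\le2+\frac{2}{m+\alpha/(2-\alpha)}+o(1). \tag{3}$$
*The two constants in (3) coincide if $k\le2q$ or if $q$ divides $k$. They never differ by more than $1/36$.*

In particular, the constant under a hard cap is $5-k/q$ for $q\le k\le2q$. At $k=3q/2$ it is $7/2$, whereas $2+2q/k=10/3$. We have not closed the remaining gap in (3) for noninteger $k/q>2$.

## 3 SSLS

Call $\hat\beta$ an SSLS estimator if $X\hat\beta=P_{\hat S}y$ and $\hat\beta$ is supported on $\hat S$, where $\hat S$ is produced by an arbitrary selection rule. Let $R_k^{ls}(X)$ be the normalized minimax risk over SSLS estimators with $|\hat S|\le k$. Then
$$\bar R_k(X)\le R_k(X)\le R_k^{ls}(X),$$
so Theorem 1 limits what any first step can achieve. At the true model size, that limit is attained.

**Theorem 4.** *Assume (A.1) with $k=q$. Uniformly over all designs, $R_q^{ls}(X)\le4+o(1)$. If (A.2) also holds, then $\sup_XR_q^{ls}(X)\to4$.*

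Thus, for $k=q$ and in the worst case over designs, the least squares step loses nothing. The constant $4$ is half the classical bound for best subset selection. It is twice the bound that Theorem 2 gives for estimators of unrestricted size.

For $k>q$ the estimator behind Theorem 2 averages and shrinks, and we do not claim that a least squares refit matches it on every design. It does on the one-factor designs, which are least favorable in Corollary 1.

**Theorem 5.** *Assume (A.1), and let $X$ be a one-factor design satisfying (A.3). Each of $\bar R_k(X)$, $R_k(X)$ and $R_k^{ls}(X)$ equals*
$$2+\frac{2q\omega}{1+k\omega}+o(1).$$
*The SSLS estimator of Algorithm 1 below attains this value.*

For equicorrelated Gaussian predictors with any fixed positive correlation, (A.2) and $q\to\infty$, the constant is therefore $2+2q/k$ with probability tending to one. Every rule that uses at most $q$ variables on average has constant at least $4$. Filling the model up to $5q$ variables lowers the constant to $2.4$, even though the added variables are chosen from a list fixed in advance.

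## 4 Computations

The upper bounds in Theorems 2–4 pass through the minimax theorem. They prove existence, and we make no claim about computing these estimators efficiently. The rule in Theorem 5 is explicit, given the decomposition in (A.3).

**Algorithm 1** (SSLS with a filled model)

1. Let $\tilde\theta$ minimize $\|y-W\theta\|$ over all $\theta\in\mathbb R^{p+1}$ whose first $p$ coordinates include at most $q$ nonzero ones.
2. Let $z$ consist of the first $p$ coordinates of $\tilde\theta+W'(y-W\tilde\theta)$.
3. Put $\lambda^2=2(1+\delta)\sigma^2\log(p/q)$ and $\xi=\delta^{1/2}+\{\log(p/q)\}^{-1/4}$. Let $T=\{j:|z_j|>(1+\xi)\lambda\}$. If $|T|>q$, keep only the $q$ indices with the largest $|z_j|$.
4. Add indices from $\{1,\dots,k\}\setminus T$ until the set has $k$ elements. Call it $\hat S$, and regress $y$ on $X_{\hat S}$.

Step 2 is the usual debiasing correction [21]. The proof uses only two properties of Step 1: its sparsity, and the uniform bound $E\|\tilde\theta-\theta\|^2=O(\sigma^2L)$ for the true $\theta=(\beta,\sqrt\omega M\beta)$. Any faster initial estimator with these properties can replace it.

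## Appendix

Throughout, $\sigma=1$ and $\mu=X\beta$. For each $\beta$ with $\|\beta\|_0\le q$, fix a set $S(\beta)$ of exactly $q$ indices that contains its support. We use the bound
$$\log\binom pj\le\frac jqL+2q,\qquad0\le j\le q. \tag{4}$$

**Lemma 1.** *Assume (A.1) and (A.3).*

*(i) If $\|v\|_0\le r-q$, then $\|Xv\|^2$ lies between $1-\delta$ and $1+\delta$ times $\|v\|^2+\omega\|Mv\|^2$.*

*(ii) For a one-factor design, $\|Xv\|\ge(1-o(1))\|v\|$ uniformly over the vectors $v$ in the definition of the RE constant.*

*(iii) Let $I_1,\dots,I_q$ be disjoint sets of $N=\lfloor p/q\rfloor$ indices. In a block design, take $I_i$ inside the $i$th group. Fix $\zeta\in(0,1)$ and put $\tau=(1-\zeta)\sqrt{2\log N}$. Let $\beta$ equal $\tau$ at independent uniform positions $J_i\in I_i$, and zero elsewhere. Then $b=E(\beta\mid y)$ satisfies $E\|b\|^2=o(q\tau^2)$.*

*Proof.* We have $Xv=W\theta$ with $\theta=(v,\sqrt\omega Mv)$. This gives (i).

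In (ii), $\|\theta\|_1\le5\sqrt q\,\|\theta\|$. Split $\theta$ into blocks of $r$ coordinates, in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|\theta\|_1/\sqrt r=o(\|\theta\|)$. Applying (A.3) to each block gives $\|W\theta\|\ge(1-o(1))\|\theta\|\ge(1-o(1))\|v\|$.

For (iii), let $\pi_i$ be the posterior law of $J_i$ given $y$ and all the other positions. Jensen's inequality gives
$$E\|b\|^2\le\tau^2\sum_iE\sum_{l\in I_i}\pi_i(l)^2=\tau^2\sum_iE\,\pi_i(J_i).$$
Given $J_i=j$,
$$\log\frac{\pi_i(l)}{\pi_i(j)}=\tau\langle\epsilon,X_l-X_j\rangle-\frac{\tau^2}2\|X_l-X_j\|^2.$$
By (i), squared distances between distinct columns in $I_i$ lie in $[2(1-\delta),2(1+\delta)]$.

Put $\Gamma=\max_{l\in I_i\setminus\{j\}}\langle\epsilon,X_l-X_j\rangle$. The Sudakov–Fernique comparison with $N-1$ independent $N(0,1-\delta)$ variables gives $E\Gamma\ge(1-o(1))\sqrt{2\log N}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Gamma\le2(1+\delta)$. The largest log ratio is at least $\tau\Gamma-(1+\delta)\tau^2$, which tends to infinity in probability, uniformly in $i$ and $j$. Hence $E\pi_i(J_i)\to0$ uniformly in $i$. ∎

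The next lemma is the classical minimax theorem [8], in the form that we need.

**Lemma 2.** *Fix $X$ and $k$. Consider either all estimators with $\|\hat\beta\|_0\le k$, or all SSLS estimators with $|\hat S|\le k$. Suppose that for every finitely supported prior on $\{\|\beta\|_0\le q\}$ the class contains a rule with everywhere finite risk and Bayes risk at most $c$. Then it contains a rule with maximum risk at most $c$.*

*Proof.* On a finite parameter set, the finite risk vectors form a convex set. By the separating hyperplane theorem, for each $a>0$ some rule has risk at most $c+a$ throughout that parameter set.

Regard rules as Markov kernels into a compact metric space, modulo Lebesgue null sets. For SSLS this space is the finite collection of possible sets $\hat S$. In the other case it is the one-point compactification of $\bigcup_{|T|\le k}\operatorname{span}(X_T)$, with infinite loss at the added point.

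The set of kernels is weak-star compact, and the risk at each $\beta$ is lower semicontinuous. The closed sets $\{\text{risk at }\beta\le c+a\}$, indexed by $(\beta,a)$, have the finite intersection property. They therefore have a common element. Its risk is finite, so it puts no mass at the added point. ∎

For the upper bounds, fix a finitely supported prior. Let
$$Y_s=sy+\sqrt{s(1-s)}\,\epsilon^*,\qquad0<s\le1,$$
where $\epsilon^*$ is an independent standard Gaussian vector. Then $Y_s\mid\beta\sim N(s\mu,sI)$, and $Y_s$ can be generated from $y$. Write
$$\hat\mu_s=E(\mu\mid Y_s),\qquad C_s=\operatorname{Cov}(\mu\mid Y_s),\qquad e(s)=E\operatorname{tr}C_s.$$
We use two published identities for this Gaussian channel [6, 12]:
$$I(\mu;y)=\frac12\int_0^1e(s)\,ds,\qquad e'(s)=-E\operatorname{tr}C_s^2. \tag{5}$$

Put $\eta=(q/L)^{1/2}$, so that $\eta\to0$. From now on $s$ is drawn uniformly from $[\eta,1]$, independently of everything else. Expectations include this draw, and conditioning on $Y_s$ includes conditioning on $s$.

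**Lemma 3.** *The following hold uniformly over designs and priors as $p/q\to\infty$.*

*(i) If $U$ is a function of $\beta$ with at most $e^H$ values, then $E\|E(\mu\mid Y_s,U)-\hat\mu_s\|^2\le2H/(1-\eta)$.*

*(ii) $\bar e:=E\operatorname{tr}C_s\le(2+o(1))L$.*

*(iii) $E\operatorname{tr}C_s^2=O(L/\eta)$.*

*Proof.* Let $e(u\mid U)$ be the mean squared error of $E(\mu\mid Y_u,U)$. Apply (5) with and without conditioning on $U$. This gives
$$\int_0^1\{e(u)-e(u\mid U)\}\,du=2I(U;y)\le2H.$$
The integrand equals $E\|E(\mu\mid Y_u,U)-\hat\mu_u\|^2$, so it is nonnegative. This proves (i).

Now take $U=S(\beta)$. The estimator $P_UY_u/u$ shows that $e(u\mid U)\le q/u$. By (4),
$$\int_{u_1}^{u_2}e(u)\,du\le2L+4q+q\log(u_2/u_1),\qquad0<u_1<u_2\le1.$$
The interval $[\eta,1]$ gives (ii). Since $e$ is nonincreasing, the interval $[\eta/2,\eta]$ gives $e(\eta)=O(L/\eta)$. The second identity in (5) then yields $E\operatorname{tr}C_s^2\le e(\eta)/(1-\eta)$, which proves (iii). ∎

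Any estimator built from $Y_s$ and further independent randomization has Bayes risk
$$E\|X\hat\beta-\mu\|^2=\bar e+E\|X\hat\beta-\hat\mu_s\|^2. \tag{6}$$
Each Bayes rule below either takes finitely many values or is a projection of $y$. Its risk is therefore finite everywhere, as Lemma 2 requires.

**Proof of Theorem 1.** Use the prior of Lemma 1(iii). The vector $a=M\beta$ is nonrandom. It equals $q\tau$ in a one-factor design, and all its entries equal $\tau$ in a block design.

Let $K=\|\hat\beta\|_0$, so that $EK\le k$. The event $\mathcal E=\{K\le r-2q\}$ satisfies $P(\mathcal E^c)\le k/(r-2q)\to0$. On $\mathcal E$, Lemma 1(i) gives
$$\begin{aligned}
E\big(\|X(\hat\beta-\beta)\|^2\mid y,\hat\beta\big)
&\ge(1-\delta)\big\{q\tau^2-\|b\|^2+\|\hat\beta-b\|^2+\omega\|M\hat\beta-a\|^2\big\}\\
&\ge(1-\delta)(1-\zeta)\big\{q\tau^2+\|\hat\beta\|^2+\omega\|M\hat\beta-a\|^2\big\}-\|b\|^2/\zeta.
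\end{aligned}\tag{7}$$
The second line uses $2\langle\hat\beta,b\rangle\le\zeta\|\hat\beta\|^2+\|b\|^2/\zeta$.

Suppose that $K_i$ selected variables load on factor $i$, and that their coefficients sum to $x$. Their contribution to $\|\hat\beta\|^2+\omega\|M\hat\beta-a\|^2$ is at least
$$\frac{x^2}{K_i}+\omega(x-a_i)^2\ge\frac{\omega a_i^2}{1+\omega K_i}.$$
The final bound also holds when $K_i=0$.

Hence the last expression in braces in (7) is at least $q\tau^2\{1+h(K/q)\}$, with $h$ defined as follows.

- In a one-factor design, $h(x)=q\omega/(1+q\omega x)$.
- In a block design, $h$ is the linear interpolation of $j\mapsto\omega/(1+\omega j)$ on $j=0,1,2,\dots$. Here we have averaged over the $q$ groups by convexity.

In both cases $h$ is convex, nonincreasing, and at most one on $[1,\infty)$. Jensen's inequality and Lemma 1(iii) now bound the Bayes risk from below by
$$(1-\delta)(1-\zeta)q\tau^2\{1+h(k/q)-2P(\mathcal E^c)\}-o(q\tau^2).$$
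Finally, $q\tau^2=(1-\zeta)^2(2+o(1))L$, and $\zeta$ is arbitrary. This proves (i). In the block case, $2+2h\to\psi$ uniformly on $[1,\infty)$ as $\omega\to\infty$, which proves (ii). ∎

**Proof of Theorem 2.** By Lemma 2 it suffices to bound the Bayes risk. Draw $\beta^0,\beta^1,\dots,\beta^m$ independently from the posterior given $Y_s$, and put $S^i=S(\beta^i)$. Let $\kappa=\kappa(X)$ and $t=1/\{1+m(\kappa-1)\}$, with $t=0$ if $\kappa=\infty$. Define
$$\hat\beta=\frac1m\s\!\!\sum_{i=1}^m\Big(\beta^i-t\,\beta^i_{(S^0)^c}\Big),$$
where a subscript sets the other coordinates to zero. This vector has at most $mq$ nonzero entries.

If $\kappa=\infty$, then (6) equals $(1+1/m)\bar e$, and Lemma 3(ii) completes the proof. Assume now that $\kappa<\infty$.

Let $\mathcal G$ be generated by $(s,Y_s,\beta^0)$, and put
$$d=X\beta^1-\hat\mu_s,\qquad \ell=X\beta^1_{(S^0)^c},\qquad u=E(\ell\mid\mathcal G),\qquad w=X\{\beta^1-E(\beta^1\mid\mathcal G)\}_{S^0}.$$
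Then $\ell-u=d-w$. Both $d$ and $w$ have conditional mean zero, and $E\|d\|^2=\bar e$. Conditional independence of the $m$ draws gives
$$E\|X\hat\beta-\hat\mu_s\|^2=t^2E\|u\|^2+\frac1mE\|(1-t)d+tw\|^2. \tag{8}$$

We first bound $\ell$ and $w$. Since $\beta^1-\beta^0$ is $2q$-sparse,
$$V:=\tfrac12E\|\beta^1-\beta^0\|^2=E\|\beta^1-E(\beta^1\mid\mathcal G)\|^2\le\bar e/\phi_-.$$
Also,
$$\|\beta^1-\beta^0\|^2\ge\|\beta^1_{(S^0)^c}\|^2+\|\beta^0_{(S^1)^c}\|^2.$$
By symmetry, $E\|\beta^1_{(S^0)^c}\|^2\le V$. Both $\ell$ and $w$ are images of $q$-sparse vectors, so
$$E\|\ell\|^2\le\kappa\bar e,\qquad E\|w\|^2\le\kappa\bar e. \tag{9}$$

Next put $\gamma=E\langle d,w\rangle$. The vector $w$ lies in the range of $P_{S^0}$. This projection has rank at most $q$ and is independent of $d$ given $Y_s$. By Cauchy–Schwarz and Lemma 3(iii),
$$E\|P_{S^0}d\|^2=E\operatorname{tr}(P_{S^0}C_s)\le(qE\operatorname{tr}C_s^2)^{1/2}=O(L\sqrt\eta).$$
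Together with (9) and $t\sqrt\kappa\le1$, this gives $t|\gamma|=o(L)$, uniformly in $\kappa$ and $m$.

Finally, (9) gives
$$E\|u\|^2=E\|\ell\|^2-E\|d-w\|^2\le(\kappa-1)\bar e+2\gamma-E\|w\|^2.$$
Substitute this into (8). The coefficient of $E\|w\|^2$ is $t^2(1/m-1)\le0$, so
$$E\|X\hat\beta-\hat\mu_s\|^2\le\Big\{t^2(\kappa-1)+\frac{(1-t)^2}m\Big\}\bar e+2t|\gamma|=\frac{\kappa-1}{1+m(\kappa-1)}\,\bar e+o(L).$$
Now apply (6) and Lemma 3(ii). ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 2, because $c(m,\kappa)$ increases with $\kappa$.

For the lower bound in (i), fix $0<\nu<\kappa-1$ and take a one-factor design with $\omega=\nu/q$. Lemma 1(i) gives
$$\kappa(X)\le(1+\nu)\frac{1+\delta}{1-\delta},$$
which is eventually at most $\kappa$. Theorem 1(i) gives the lower bound $2+2\nu/(1+m\nu)-o(1)$. Let $\nu$ increase to $\kappa-1$.

For (ii), fix $\omega>0$ with $1/(1+\omega)>\kappa_0$. Rescale the one-factor design so that its largest squared column norm is $n$. By Lemma 1(i) and (ii), its RE constant is at least $1/(1+\omega)-o(1)$. Since $q\omega\to\infty$, Theorem 1(i) gives the lower bound $2+2/m-o(1)$. ∎

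**Proof of Theorem 3.** Both lower bounds follow from Theorem 1(ii). For the upper bound on $\bar R_k$, use the estimator of Theorem 2 with $mq$ variables with probability $1-\alpha$, and the one with $(m+1)q$ variables with probability $\alpha$.

For the hard cap, note that $\alpha q=k-mq$ is an integer. Let $U(\beta)$ consist of the $(1-\alpha)q$ smallest elements of $S(\beta)$. Draw $\beta^1$ from the posterior given $Y_s$. Then draw $\beta^*$ from the posterior given $Y_s$ and $U=U(\beta^1)$. Their average $\bar\beta$ has at most $(1+\alpha)q$ nonzero entries.

The two draws are independent given $(Y_s,U)$, and each has the posterior law given $Y_s$. By Lemma 3 and (4),
$$E\|X\bar\beta-\hat\mu_s\|^2=\tfrac12\bar e+\tfrac12E\|E(\mu\mid Y_s,U)-\hat\mu_s\|^2\le(2-\alpha+o(1))L.$$

Take $m-1$ further independent posterior draws $\beta^2,\dots,\beta^m$. With $a=2/(2-\alpha)$, put
$$\hat\beta=\frac{a\bar\beta+\beta^2+\dots+\beta^m}{a+m-1}.$$
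Then $\|\hat\beta\|_0\le k$. Given $Y_s$, the $m$ vectors being averaged are independent, and their images under $X$ have mean $\hat\mu_s$. Hence (6) is at most
$$\Big\{2+\frac{a^2(2-\alpha)+2(m-1)}{(a+m-1)^2}+o(1)\Big\}L=\Big\{2+\frac2{m+\alpha/(2-\alpha)}+o(1)\Big\}L.$$
Lemma 2 proves (3). The difference between its two constants is
$$\frac{2(m-1)\alpha(1-\alpha)}{m(m+1)\{2m-(m-1)\alpha\}}\le\frac{m-1}{2m(m+1)^2}\le\frac1{36},$$
and it vanishes when $m=1$ or $\alpha=0$. ∎

**Proof of Theorem 4.** Fix a finitely supported prior. Draw $\beta^1$ from the posterior given $y$, and select $\hat S=S(\beta^1)$. The pairs $(y,\beta^1)$ and $(y,\beta)$ have the same law. Therefore
$$E\|P_{\hat S}y-X\beta^1\|^2=E\|P_{S(\beta)}\epsilon\|^2\le q.$$
Moreover, $E\|X\beta^1-\mu\|^2=2e(1)\le2\bar e$. The Bayes risk of the refit is thus at most
$$(\sqrt{2\bar e}+\sqrt q)^2\le(4+o(1))L.$$
Lemma 2 gives the upper bound. The lower bound is Theorem 1(i) with $k=q$ and $q\omega\to\infty$. ∎

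**Proof of Theorem 5.** In view of Theorem 1(i), it suffices to bound the risk of Algorithm 1. All bounds below are uniform in $\beta$. Put $S=S(\beta)$ and $\theta=(\beta,\sqrt\omega M\beta)$, so that $y=W\theta+\epsilon$.

Let $g=Z'\epsilon$, $g_0=F'\epsilon$ and $\Delta=\sum_j(g_j^2-\lambda^2)_+$. Integrating the Gaussian tail gives $E\Delta\le2(1+\delta)q$. For every set $J$,
$$\|g_J\|^2\le\lambda^2|J|+\Delta. \tag{10}$$

The error $u=\tilde\theta-\theta$ has at most $2q+1$ nonzero entries, and $\|Wu\|^2\le2\langle W'\epsilon,u\rangle$. By (A.3) and (10), $E\|u\|^2=O(L)$.

We have $z=\beta+g+\rho$, where $\rho$ consists of the first $p$ coordinates of $(I-W'W)u$. Condition (A.3) gives
$$\|\rho_J\|\le\delta\|u\|\quad\text{for all }|J|\le q. \tag{11}$$

Consider first the set $A=T\setminus S$. Each $j\in A$ satisfies $\xi\lambda\le(|g_j|-\lambda)_++|\rho_j|$. Hence
$$\xi^2\lambda^2|A|\le2\Delta+2\delta^2\|u\|^2.$$
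By the choice of $\xi$, $\lambda^2E|A|=o(L)$. It follows from (10) and (11) that $E\|g_A\|^2$ and $E\|z_A\|^2$ are $o(L)$.

Next consider $B=S\setminus T$. If $|T|<q$, then $\|z_B\|^2\le q(1+\xi)^2\lambda^2$. If $|T|=q$, then $|B|=|A|$ and $\|z_B\|\le\|z_A\|$. Since $\|\beta_B\|\le\|z_B\|+\|g_S\|+\delta\|u\|$, we obtain
$$E\|\beta_B\|^2\le(2+o(1))L. \tag{12}$$

The loss of the refit is
$$\|P_{\hat S}\epsilon\|^2+\|(I-P_{\hat S})\mu\|^2.$$
The span of $X_{\hat S}$ lies in that of $(Z_{\hat S},F)$, and $\hat S\subseteq S\cup A\cup\{1,\dots,k\}$. Therefore
$$E\|P_{\hat S}\epsilon\|^2\le\frac{E\|g_{\hat S}\|^2+Eg_0^2}{1-\delta}=O(k)+o(L)=o(L).$$

For the second term, put $D=S\setminus\hat S\subseteq B$ and $x=\sum_{j\in D}\beta_j$. Compare $\beta$ with the vector supported on $\hat S$ whose entries there are $\beta_j+\omega x/(1+k\omega)$. Lemma 1(i) and $x^2\le q\|\beta_D\|^2$ give
$$\|(I-P_{\hat S})\mu\|^2\le(1+\delta)\Big\{\|\beta_D\|^2+\frac{\omega x^2}{1+k\omega}\Big\}\le(1+\delta)\Big(1+\frac{q\omega}{1+k\omega}\Big)\|\beta_B\|^2.$$
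Taking expectations and using (12) completes the proof. ∎
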